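# On the Minimax Complexity of Smooth Non-Convex Optimization with Perturbed Forward-Backward Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many perturbed forward and backward evaluations are needed to find an $\epsilon$-stationary point of a composition of $N$ operators, in unrestricted dimension and for small $\epsilon$. The operators are $\lambda$-Lipschitz with $\lambda\ge1$, and their first $q-1\ge2$ derivatives are Lipschitz in operator norm. Samples may be replayed, and backward noise cannot be removed by loss scaling. For memoryless zero-mean perturbations of variances $\sigma_f^2$ (forward) and $\sigma_b^2$ (backward), the minimax complexity is

$$
\frac{B^3}{\epsilon^3}+\frac{B^{4+2/q}\,\sigma_f^2}{\epsilon^{3+1/q}}+\frac{B^{3+1/(q-1)}\,\sigma_b^2}{\epsilon^{3+1/(q-1)}},\qquad B=\lambda^N,
$$

up to factors polynomial in $N$. Thus persistent forward noise, which can stall SGD, causes no error floor for an optimal method. At high accuracy it is even less costly than backward noise, although its cost grows faster with depth. For history-dependent and biased perturbations, we determine the complexity and the largest tolerable bias up to additional logarithmic factors.

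## 1 Introduction

We consider a chain of $N\ge2$ operators and the problem

$$
\min_{w}\ \ell(w):=\mathbb E_{x\sim\mathcal D}[\mathcal F(x;w)]+\mathcal R(w),\qquad \mathcal F(x;w):=y_N,\quad y_i=f_i(y_{i-1},w_i),\quad y_0=x. \tag{1}
$$

Here $w=(w_1,\dots,w_N)$ collects the weights, $y_N$ is scalar, and $\mathcal R$ is a known regularizer. The main example is a deep network with layers $f_i$.

### 1.1 Perturbed Forward and Backward Passes

Low-precision arithmetic and unreliable hardware make both passes of backpropagation inexact. Following Kong, Zhang and Yuan [1], we access the operators through two kinds of calls:

$$
\begin{aligned}
&\text{(Forward)} &(i,y,w_i)&\mapsto f_i(y,w_i)+\delta,\\
&\text{(Backward)} &(i,y,w_i,v)&\mapsto\big(\nabla_1f_i(y,w_i)^\top v+\xi,\ \ \nabla_2f_i(y,w_i)^\top v\big).
\end{aligned}\tag{2}
$$

The vectors $\delta$ and $\xi$ are the perturbations. SGD makes one call of each kind per operator and sample. We allow any randomized algorithm. It may draw samples, make calls at arbitrary arguments, and combine the answers in exact arithmetic.

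In [1], SGD keeps its rate $\mathbb E\|\nabla\ell\|^2=O(T^{-1/2})$ under zero-mean backward perturbations of constant size. The guarantee requires forward perturbations of size $O(T^{-1/8})$, because nonlinear operators turn forward noise into gradient bias. That paper asks whether a corrector can restore the rate under persistent forward noise.

### 1.2 Open Questions, Theoretical Challenges, and Contributions

**Open questions.** An analysis of SGD does not tell us which losses are caused by the perturbations and which by the algorithm. We ask three questions about the best possible algorithm.

- **Q1. (Convergence)** What is the optimal rate under persistent perturbations, and which pass limits it?
- **Q2. (Depth)** Is exponential amplification with depth unavoidable, and with what exponent?
- **Q3. (Robustness)** Which perturbation sizes are necessary and sufficient for a given rate?

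**Theoretical challenges.** Variance reduction and multilevel debiasing usually evaluate one random draw at two nearby points. In (2) every call brings fresh noise, so nothing cancels. The activations also depend on the sample, so a running average across samples cannot track them. A lower bound for forward noise meets a different obstacle: it must hide information from an exact backward pass.

**Contributions.** We assume that the operators are $\lambda$-Lipschitz with $q-1\ge2$ Lipschitz derivatives, and that backward noise may scale with $\|v\|$. Section 3 gives the details. With $B=\lambda^N$, define

$$
\mathcal T(\epsilon):=\frac{B^3}{\epsilon^3}+\frac{B^{4+2/q}\sigma_f^2}{\epsilon^{3+1/q}}+\frac{B^{3+1/(q-1)}\sigma_b^2}{\epsilon^{3+1/(q-1)}}. \tag{3}
$$

The following results are dimension-free, hold for small $\epsilon$, and are tight up to factors polynomial in $N$.

- **C1.** For memoryless zero-mean perturbations, $\mathcal T(\epsilon)$ calls are necessary and sufficient to reach $\mathbb E\|\nabla\ell\|^2\le\epsilon^2$. Take $q=3$, the smoothness order of [1]. The optimal rates are then $T^{-2/3}$ without perturbations, $T^{-3/5}$ with forward perturbations, and $T^{-4/7}$ with backward perturbations or both. The asymmetry seen for SGD is therefore reversed, which answers Q1.
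- **C2.** In the same setting, all three powers of $\lambda^N$ in (3) are optimal, which answers Q2.
- **C3.** For history-dependent and biased perturbations, (3) remains valid up to logarithms as long as the bias stays a logarithmic factor below $\epsilon/B^2$. No algorithm succeeds above a constant multiple of that level. This yields the thresholds in Table 1 and answers Q3.

**Organization.** Sections 2 and 3 cover earlier work and assumptions. Section 4 analyzes error propagation, Section 5 proves the upper bound, and Section 6 proves the lower bounds. Section 7 derives the sharp conditions, and Section 8 concludes.

## 2 Related Works

**Perturbed and compressed passes.** The perturbation model comes from [1]. AQ-SGD [2] and Clapping [3] correct activation compression by error feedback and obtain rates up to $O(T^{-1/2})$. There the sender knows the uncompressed output, which is unavailable in (2). Lower bounds for biased oracles without composite structure appear in [4].

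**Stochastic compositional optimization.** Multilevel Monte Carlo [5] and its randomized form [6] are standard tools against nested bias. Şen, Hu and Kuhn [7] use them to obtain $O(\epsilon^{-4})$ complexity for multistage conditional problems. Variance reduction gives faster rates for conditional and multi-level problems [8, 9]. These methods reuse a draw at several arguments. We borrow their telescoping idea but cannot use that coupling. Extrapolated queries for estimating inner values go back to [10].

**Variance reduction and higher-order smoothness.** Without perturbations, SPIDER [11] needs $O(\epsilon^{-3})$ gradients. Our dyadic schedule follows nested and tree-based variance reduction [12, 13]. For unbiased gradients and a Lipschitz $p$-th derivative, extrapolation gives $O(\epsilon^{-7/2})$ when $p=2$ [14] and $\tilde O(\epsilon^{-3-1/p})$ in general [15]. The case $p=2$ is tight [16]. The $\epsilon$-exponents of the first and third terms of (3) are thus known from unstructured problems. To our knowledge, the forward term, the optimal depth dependence and the joint law are new.

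**Lower-bound constructions.** We build on the chains and smoothed progress indicators of [17, 18]. Our base chain and our instance for sampling noise adapt the construction of Peng, Tang and Jia [19]. The new ingredient is a split of this chain between operators, under which only the noisy forward pass carries useful information about the next direction.

## 3 Preliminaries

### 3.1 Notations

Vectors carry the Euclidean norm and derivatives the induced operator norm. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and the variance of $X$ is $\mathbb E\|X-\mathbb EX\|^2$. Positive constants $C,c$ depend only on the parameters $q,\lambda,L,\Delta$ below. We write $a\lesssim a'$ for $a\le CN^Ca'$, and $\asymp$ when this holds in both directions. Set $B=\lambda^N$ and $\epsilon_0=cN^{-2}B^{-q}$ for a sufficiently small $c$.

### 3.2 Assumptions

**Assumption 1 (Objective).** We have $\ell(0)-\inf\ell\le\Delta$. The map $\nabla\mathcal R$ is known and $L$-Lipschitz.

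**Assumption 2 (Operator smoothness).** Let $\lambda\ge1$ and let $q\ge3$ be an integer. Jointly in $(y,w_i)$, each $f_i$ is $\lambda$-Lipschitz and $Df_i,\dots,D^{q-1}f_i$ are $L$-Lipschitz.

**Assumption 3 (Perturbations).** Given everything before a call, $\delta$ has variance at most $\sigma_f^2$, and $\xi/\max\{1,\|v\|\}$ has variance at most $\sigma_b^2$. Both have conditional mean of norm at most $b$.

The perturbations are *memoryless zero-mean* if $b=0$ and their conditional law depends only on the arguments of the call.

The factor $\max\{1,\|v\|\}$ models a finite dynamic range. Without it, an algorithm could remove backward noise by scaling up $v$. The operator assumption of [1] uses Frobenius norms and implies Assumption 2 with $q=3$. Our upper bounds therefore cover that class, while our lower bounds concern the operator-norm class.

An algorithm *reaches accuracy $\epsilon$* if its output satisfies $\mathbb E\|\nabla\ell(\hat w)\|^2\le\epsilon^2$ on every admissible instance of every dimension. Let $T^*(\epsilon)$ be the smallest worst-case expected number of calls among such algorithms.

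## 4 Error Propagation Analysis

This section estimates the change of the gradient between two nearby points.

### 4.1 Normalization and Replayed Passes

Replace $y_i$ by $\lambda^{N-i}y_i$ and $w$ by $Bw$. This preserves the loss and divides its gradient by $B$. A call in the new variables is one call in the old ones. We use the new variables until the end of Section 5.

Fix a step size $\gamma=2^{-\Lambda}$, with $\Lambda$ a positive integer, such that

$$
\gamma\le N^{-2}B^{-q-1},\qquad \bar b:=Bb\le\gamma/\Lambda. \tag{4}
$$

Each source of noise gets a size $\sigma_i$ and a radius $r_i$. Index $0$ stands for data sampling, indices $1\le i<N$ for the forward calls, and index $N$ for the backward pass:

$$
\sigma_0=r_0=1;\qquad \sigma_i=\lambda^{N-i}\sigma_f,\ \ r_i=\big(\lambda^{(q-1)(N-i)}\gamma\big)^{1/q};\qquad \sigma_N=\sigma_b,\ \ r_N=\gamma^{1/(q-1)}.
$$

By (4),

$$
\sqrt\gamma\le r_N\le\dots\le r_1\le\gamma^{1/q^2}. \tag{5}
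$$

The new $f_i$ divides its input by at least $\lambda^{N-i+1}$ and multiplies its output by $\lambda^{N-i}$. Hence it is $1$-Lipschitz, and its derivatives remain $L$-Lipschitz. For $i<N$, the map $D^{q-1}f_i$ is moreover $L\gamma r_i^{-q}$-Lipschitz, and the forward perturbation has variance at most $\sigma_i^2$ and mean at most $\bar b$. Backward perturbations still satisfy Assumption 3.

Fix a sample $x$. For any state $z=(y_1,\dots,y_{N-1},w)$, let $G(z)$ be the weight gradient returned by an exact backward pass at $z$. At the true activations, $G(z)=\nabla\mathcal F(x;w)$. Each block of $G$ is a product of at most $N$ Jacobians of norm at most $1$. By the Leibniz rule, $\|G\|\lesssim1$, and $G,DG,\dots,D^{q-2}G$ have Lipschitz constants $\lesssim1$.

A *replayed* call is the average of $m$ fresh calls with the same arguments. Write $\hat f_i$ for a replayed forward call. Let $\hat y_0=x$ and $\hat y_i=\hat f_i(\hat y_{i-1},w_i)$, and let $\hat z$ be the resulting state. Write $\hat G(z)$ for a backward pass at $z$ made of replayed calls.

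In Lemmas 1 and 3, expectations are conditional on $x$ and the earlier history. We use the Taylor bound

$$
\|\mathbb E\phi(\hat a)-\phi(a)\|\le\operatorname{Lip}(\phi)\,\|\mathbb E\hat a-a\|+\operatorname{Lip}(D\phi)\,\|\hat a-a\|_{L^2}^2. \tag{6}
$$

**Lemma 1.** *Under Assumptions 2–3 and (4), if $m\ge N^2\sigma_N^2$, then for $i<N$ and every state $z$,*

$$
\begin{aligned}
\|\hat y_i-y_i\|_{L^2}&\lesssim\sigma_1/\sqrt m+\bar b,&\|\mathbb E\hat y_i-y_i\|&\lesssim\sigma_1^2/m+\bar b,\\
\|\hat G(z)-G(z)\|_{L^2}&\lesssim\sigma_N/\sqrt m+\bar b,&\|\mathbb E\hat G(z)-G(z)\|&\lesssim\bar b.
\end{aligned}
$$

*Proof.* Perturbations minus their conditional means are martingale differences. A replayed forward call therefore has $L^2$ error at most $\sigma_i/\sqrt m+\bar b$ and mean error at most $\bar b$. The operators are $1$-Lipschitz, so the $L^2$ errors add along the chain. By (6), operator $i$ increases the bias by at most $L\|\hat y_{i-1}-y_{i-1}\|_{L^2}^2+\bar b$. This proves the first line.

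The computed intermediate gradients satisfy $1+\|\hat v_{i-1}\|_{L^2}\le(1+2/N)(1+\|\hat v_i\|_{L^2})$, so $\|\hat v_i\|_{L^2}\le C$. Each averaged backward perturbation thus has $L^2$ norm at most $C(\sigma_N/\sqrt m+\bar b)$ and mean at most $C\bar b$. The error $\hat G(z)-G(z)$ is a fixed linear function of these averages, of norm $\lesssim1$. ∎

### 4.2 Propagating Increments

Subtracting two nearby noisy evaluations leaves all of their noise. We instead interpolate over a wider stencil. Let $\mathcal L_0,\dots,\mathcal L_{\nu-1}$ be the Lagrange polynomials for the nodes $0,\dots,\nu-1$, where $2\le\nu\le q$. Given a scale $s\in[\gamma,1]$ and a radius $r$, define

$$
I_r^\nu\phi(a,d)=\sum_{p=0}^{\nu-1}\big(\mathcal L_p(\tau)-\mathcal L_p(0)\big)\,\phi(a+pd/\tau),\qquad \tau=\min\Big\{1,\frac{\max\{s,\|d\|\}}r\Big\}.
$$

**Lemma 2.** *The absolute values of the weights sum to at most $C\tau$. If $D^{\nu-1}\phi$ is $M$-Lipschitz, then*

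$$
\|I_r^\nu\phi(a,d)-\phi(a+d)+\phi(a)\|\le CMr^\nu\tau\,\mathbf 1\{s<r\}.
$$

*Proof.* The first claim holds because each $\mathcal L_p$ is Lipschitz on $[0,1]$. If $\tau=1$, the formula is exact. Otherwise $s<r$ and $\|d\|/\tau\le r$. The formula is exact for the Taylor polynomial of degree $\nu-1$ of $t\mapsto\phi(a+td/\tau)$. The remainder has norm at most $M(rt)^\nu$. Evaluating it at the nodes and at $t=\tau$ gives the bound. ∎

Let $\|w'-w\|\le s$. We estimate $\Theta(x)=\nabla\mathcal F(x;w')-\nabla\mathcal F(x;w)$ by applying this rule to each operator in turn. Run a replayed forward pass at $w$, set $\hat d_0=0$, and compute

$$
\begin{aligned}
\hat d_i&=I^q_{r_i}\hat f_i\big((\hat y_{i-1},w_i),\,(\hat d_{i-1},w_i'-w_i)\big),\qquad 1\le i<N,\\
Z_m&=I^{q-1}_{r_N}\hat G\big(\hat z,\,(\hat d_1,\dots,\hat d_{N-1},w'-w)\big).
\end{aligned}
$$

We also need a *restart case*, in which $s=1$, $\Theta(x)=\nabla\mathcal F(x;w)$ and $Z_m=\hat G(\hat z)$. In both cases $\|\Theta\|\lesssim s$, and $Z_m$ costs $\lesssim m$ calls.

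For $0\le i\le N$, let $\tau_i=\min\{1,s/r_i\}$ and $\theta_i=\min\{s/r_i,r_i/s\}$. The effective variance and the error budget at scale $s$ are

$$
A=\sum_{i=1}^N\sigma_i^2\tau_i^2,\qquad \eta=\gamma\Big(\frac1\Lambda+\sum_{i=0}^N\theta_i^{1/4}\Big).
$$

Note that $\tau_i\ge s$ and $\bar b+\gamma\tau_i\mathbf 1\{s<r_i\}\le\eta\lesssim s$.

**Lemma 3.** *Under Assumptions 2–3 and (4), let $m\ge N^2A/s^2$ and $\alpha=\sigma_1/\sqrt m$. Then*

$$
\|Z_m-\Theta\|_{L^2}\lesssim\sqrt{A/m}+\eta,\qquad \|\mathbb EZ_m-\Theta\|\lesssim\alpha\min\{s,\alpha\}+\eta.
$$

*Proof.* We have $m\ge N^2\sigma_i^2$ for $i\ge1$. So $\alpha\le1$ and Lemma 1 applies. The restart case follows from Lemma 1 and (6).

Consider stage $i<N$, with $\phi=f_i$. Let $(\hat a,\hat d)$ be the arguments of the interpolation, and let $(a,d)$ be their exact counterparts. Since the operators are jointly $1$-Lipschitz, $\|d\|\le s$. Let $d_i$ be the true increment of $y_i$, and put $\zeta_i=\|\hat d_i-d_i\|_{L^2}$. Then $\hat d_i-d_i=e_1+e_2+e_3$, where

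$$
e_1=\hat d_i-\phi(\hat a+\hat d)+\phi(\hat a),\qquad e_2=\phi(\hat a+\hat d)-\phi(\hat a+d),\qquad e_3=H(\hat a)-H(a),
$$

and $H=\phi(\cdot+d)-\phi$.

*Second moments.* The interpolation parameter satisfies $\tau\le\tau_i(1+\|\hat d-d\|/s)$. Put $\mu_i=\tau_i(\sigma_i/\sqrt m+\bar b+\gamma\mathbf 1\{s<r_i\})$. Conditioning on $(\hat a,\hat d)$ and using Lemma 2 gives

$$
\|e_1\|_{L^2}\le C\mu_i(1+\zeta_{i-1}/s),\qquad \|\mathbb Ee_1\|\le C\eta(1+\zeta_{i-1}/s). \tag{7}
$$

By (4) and (5), $\mu_i/s\le1/N+2\gamma/r_i\le3/N$. Also $\|e_2\|_{L^2}\le\zeta_{i-1}$. The map $H$ is $Ls$-Lipschitz, so $\|e_3\|_{L^2}\lesssim s\alpha+\eta$. Therefore

$$
\zeta_i\le(1+C/N)\zeta_{i-1}+C\mu_i+\|e_3\|_{L^2}.
$$

Solving this recursion and using $s\le\tau_1$, we get

$$
\zeta_i\lesssim\eta+\max_{1\le j<N}\frac{\sigma_j\tau_j}{\sqrt m}\le\eta+\min\{\sqrt{A/m},\,s,\,\alpha\}. \tag{8}
$$

*Means.* By (7) and (8), $\|\mathbb Ee_1\|\lesssim\eta$. Next,

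$$
\|e_2-D\phi(a+d)(\hat d-d)\|\le L\big(\|\hat a-a\|+\|\hat d-d\|\big)\|\hat d-d\|.
$$

By Cauchy–Schwarz, the right side has mean $\lesssim\alpha\min\{s,\alpha\}+\eta$. Applying (6) to $H$ gives $\|\mathbb Ee_3\|\lesssim\alpha^2+\eta$, in addition to the bound $s\alpha+\eta$ above. Since $\|D\phi\|\le1$, each stage increases the bias by $\lesssim\alpha\min\{s,\alpha\}+\eta$.

For the last stage, use the same decomposition with $\phi=G$. Now $\|d\|\lesssim s$, and $\|\hat d-d\|_{L^2}$ obeys (8). The bounds on $e_1,e_2,e_3$ hold with constants polynomial in $N$. This stage occurs once, so both claims follow. ∎

The bias is at most of order $s\alpha+\eta$. When $s$ is small, the term $s\alpha$ lies far below the noise $\sqrt{A/m}$. The next proof uses this gap to debias with a bounded number of levels.

### 4.3 Averaging over the Data

**Theorem 1.** *Under Assumptions 2–3 and (4), there is an estimator $\Gamma$ with $\|\Gamma-\mathbb E_x\Theta(x)\|_{L^2}\lesssim\eta$, conditionally on the past.*

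*(a) For memoryless zero-mean perturbations, its number of calls is*

$$
\lesssim\frac{s^2}{\eta^2}+J^2\Big(\frac A{\eta^2}+\frac{\sigma_1^2}\eta\Big),
$$

*where $J\le C\Lambda$ always, and $J\le C$ if $s\le\sqrt{r_1}$.*

*(b) In general, its expected number of calls is $\lesssim\Lambda^3\big((s^2+A)/\eta^2+\sigma_1^2/\eta\big)$.*

*Proof.* Let $m_0=1+\lceil N^2A/s^2\rceil$ and $m_*=\max\{m_0,\lceil\sigma_1^2/\eta\rceil\}$. Then $m_*/m_0\le2\Lambda/\gamma$. By Lemma 3, $\|Z_{m_0}\|_{L^2}\lesssim s$, and $Z_m$ has bias $\lesssim\eta$ for $m\ge m_*$.

(a) Put $R=\lceil2/\max\{s,r_1\}^2\rceil$ and $m_j=\min\{R^jm_0,m_*\}$. Let $J$ be the first index with $m_J=m_*$. We always have $R\ge2$. If $s\le\sqrt{r_1}$, then $R\ge\gamma^{-1/q^2}$ by (5). This gives the bounds on $J$.

Let $X_0=Z_{m_0}$ on a fresh sample. For $1\le j\le J$, let $X_j$ be $Z_{m_j}$ minus the average of $\lceil m_j/m_{j-1}\rceil$ runs of $Z_{m_{j-1}}$, all on one fresh sample. Given that sample, the runs are independent. Since $\sigma_1^2s^2=\sigma_1^2\tau_1^2\max\{s,r_1\}^2\le3A/R$, Lemma 3 gives

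$$
\mathbb E\|X_j\|^2\lesssim\frac A{m_j}+\frac{\sigma_1^2s^2}{m_{j-1}}+\eta^2\lesssim\frac A{m_j}+\eta^2.
$$

Average $n_0=\lceil s^2/\eta^2\rceil$ independent copies of $X_0$. For each $j\ge1$, average $n_j=\lceil J(1+A/(m_j\eta^2))\rceil$ independent copies of $X_j$. Let $\Gamma$ be the sum of these averages.

The mean of $\Gamma$ telescopes to $\mathbb EZ_{m_*}$, and its variance is $\lesssim\eta^2$. Its cost is $\lesssim\sum_jn_jm_j$. This has the stated bound, because $m_*\le2\sigma_1^2/\eta$ whenever $J\ge1$.

(b) Put $m_j=2^jm_0$, and let $J\le C\Lambda$ be the first index with $m_J\ge m_*$. On one fresh sample, compute $Z_{m_0},Z_{m_1},\dots$ in order. After each level below $J$, toss a fair coin to decide whether to continue. Define

$$
X=Z_{m_0}+\sum_{j=1}^J2^j\,\mathbf 1\{\text{level }j\text{ is reached}\}\,(Z_{m_j}-Z_{m_{j-1}}).
$$

Let $\mathbb E'$ refer to the run in which every coin says to continue. Perturbations cannot depend on future coins, so the $j$-th summand has mean $\mathbb E'[Z_{m_j}-Z_{m_{j-1}}]$. Hence $\mathbb EX=\mathbb E'Z_{m_J}$, and $X$ has bias $\lesssim\eta$. Moreover,

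$$
\|X\|_{L^2}\lesssim s+\sum_{j=1}^J2^{j/2}\big(\sqrt{A/m_j}+\eta\big)\lesssim\Lambda s+2^{J/2}\eta.
$$

Let $\Gamma$ average $\lceil\Lambda^2s^2/\eta^2\rceil+2^J$ successive runs of $X$. Their conditionally centered versions are orthogonal, so the $L^2$ error is $\lesssim\eta$. Each run has expected cost $\lesssim\Lambda m_0$, and $2^Jm_0\le2m_*$. The cost bound follows. ∎

## 5 Convergence with Perturbed Forward-Backward Passes

**Algorithm 1.** Start from $w^{(0)}=0$. For $t=0,\dots,\gamma^{-2}-1$, do the following.

1. If $2^\Lambda$ divides $t$, let $h^{(t)}$ be the restart estimator of Theorem 1 at $w^{(t)}$.
2. Otherwise, let $2^j$ be the largest power of two dividing $t$. Set $h^{(t)}=h^{(t-2^j)}+\Gamma$, where $\Gamma$ is the estimator for the pair $(w^{(t-2^j)},w^{(t)})$ at scale $s=2^j\gamma$.
3. Set $g^{(t)}=h^{(t)}+\nabla\mathcal R(w^{(t)})$ and $w^{(t+1)}=w^{(t)}-\gamma g^{(t)}/\|g^{(t)}\|$. If $g^{(t)}=0$, do not move.

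Return a uniformly random iterate among the half with the smallest $\|g^{(t)}\|$.

**Theorem 2.** *Let Assumptions 1–3 hold, $\epsilon\le\epsilon_0$, and $b\le\epsilon/(CN^CB^2\log(1/\epsilon))$. For a suitable $\gamma$, Algorithm 1 reaches accuracy $\epsilon$ with $\lesssim\mathcal T(\epsilon)\log^3(1/\epsilon)$ calls in expectation. For memoryless zero-mean perturbations, it uses $\lesssim\mathcal T(\epsilon)$ calls.*

*Proof.* *Accuracy.* Each $h^{(t)}$ is a sum of at most one estimator per scale $s\in\{\gamma,2\gamma,\dots,1\}$. Over these scales, each $\theta_i^{1/4}$ sums to at most $C$, so the budgets $\eta$ sum to $\lesssim\gamma$. Thus $e^{(t)}=g^{(t)}-\nabla\ell(w^{(t)})$ satisfies $\|e^{(t)}\|_{L^2}\lesssim\gamma$.

The map $\nabla\ell$ has Lipschitz constant $L_\ell\lesssim1$, and

$$
\ell(w^{(t+1)})\le\ell(w^{(t)})-\gamma\|g^{(t)}\|+\gamma\|e^{(t)}\|+L_\ell\gamma^2/2.
$$

Summing over $t$ shows that, on every run, $\operatorname{avg}_t\|g^{(t)}\|\le(\Delta+L_\ell/2)\gamma+\operatorname{avg}_t\|e^{(t)}\|$. At the returned index, $\|g^{(t)}\|$ is at most twice its average. The mean of $\|e^{(t)}\|^2$ over the eligible half is also at most twice its overall average. Hence $\mathbb E\|\nabla\ell(\hat w)\|^2\lesssim\gamma^2$.

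*Cost.* Scale $s$ is used at most $1/(\gamma s)$ times. We have $s^2=\sigma_0^2\tau_0^2$, $\tau_i^2/s=\theta_i/r_i$ and $\eta\ge\gamma\theta_i^{1/4}$. Therefore

$$
\frac1{\gamma s}\cdot\frac{\sigma_i^2\tau_i^2}{\eta^2}\le\frac{\sigma_i^2}{\gamma^3r_i}\,\theta_i^{1/2},\qquad 0\le i\le N,
$$

and $\sum_s\theta_i^{1/2}\le C$.

In case (a) of Theorem 1, $J$ exceeds $C$ only when $s>\sqrt{r_1}$. There $\theta_i\le\sqrt{r_1}$ for $i\ge1$. By (5), it follows that $\sum_sJ^2\theta_i^{1/2}\le C+C\Lambda^2r_1^{1/4}\le C$.

In both cases, the terms $\sigma_1^2/\eta$ contribute $\lesssim\Lambda^4\sigma_1^2\gamma^{-3}\le C\sigma_1^2/(\gamma^3r_1)$. The total cost is therefore

$$
\lesssim\gamma^{-3}\sum_{i=0}^N\frac{\sigma_i^2}{r_i}, \tag{9}
$$

with an extra factor $\Lambda^3$ in case (b).

Finally, let $\gamma$ be the largest power of two below $\epsilon/(CN^CB)$. Then $\Lambda\le C\log(1/\epsilon)$, condition (4) holds, and the accuracy in the original variables is $\epsilon$. Among $1\le i<N$, the largest term of (9) has $i=1$. The terms $i=0,1,N$ give the three terms of (3). ∎

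## 6 Lower Bounds

**Theorem 3.** *Consider the class given by Assumptions 1–3, and let $\epsilon\le\epsilon_0$.*

*(a) We have $T^*(\epsilon)\ge c\,\mathcal T(\epsilon)$. This holds even for memoryless zero-mean perturbations with $\|\delta\|\le\sigma_f$ and $\|\xi\|\le\sigma_b\|v\|$ almost surely.*

*(b) If $b\ge C\epsilon/B^2$, no algorithm reaches accuracy $\epsilon$.*

The instances for (a) contain about $1/(\gamma r)$ hidden directions, which must be found in order. Each direction costs about $\sigma^2/\gamma^2$ calls, so the product matches one term of (9).

### 6.1 A Chain of Hidden Directions

Fix a smooth nonincreasing function $\vartheta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\psi(t)=1-\vartheta(8t)$. Since $\psi\ge0$ has bounded second derivative, $\psi'^2\le C\psi$.

On $\mathbb R^D$, let $\omega(a)=(1+\|a\|^2)^{-1/2}$ and $\rho(a)=\omega(a)a$. These maps and their derivatives of each order are bounded independently of $D$.

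Take $u_1,\dots,u_K\in\mathbb R^D$ with norms in $[0.9,1.1]$. For $z=(z_1,\dots,z_K)\in(\mathbb R^D)^K$, set $\beta_0=1$ and define

$$
t_k=\langle u_k,\rho(z_k)\rangle,\qquad\beta_k=\psi(t_k),\qquad S_k=\sum_{l\ge k}\beta_l,\qquad\chi_k=\beta_{k-1}\vartheta(S_k),
$$

$$
P=\sum_{k=1}^K\beta_{k-1}(2+t_k),\qquad P^\circ=P-\sum_{k=1}^K\chi_kt_k.
$$

**Lemma 4.** *The following hold.*

1. *We have $0\le P\le4K$ and $\|\nabla_{z_{\ge k}}P\|^2\le C(1+S_k)$. Also $\|D^jP\|\le C$ for $2\le j\le q$.*
2. *For $0\le j\le q$, we have $\sum_k|D^j\chi_k[h,\dots,h]|\le C\|h\|^j$.*
3. *If $t_K<1/4$, then $\|z-\nabla P(z)\|\ge1/10$.*

*Proof.* (1) The first bound follows from $|t_k|\le1.1$. Next,

$$
\nabla_{z_l}P=\big(\beta_{l-1}+\psi'(t_l)(2+t_{l+1})\big)D\rho(z_l)u_l, \tag{10}
$$

where the $\psi'$ term is absent for $l=K$. The squared norm of (10) is at most $C(\beta_{l-1}+\beta_l)$, which gives the gradient bound. Each summand of $P$ involves two adjacent blocks. So for $j\ge2$, $|D^jP[h,\dots,h]|\le C\sum_l\|h_l\|^j\le C\|h\|^j$.

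(2) Let $k_0$ be the first index with $S_{k_0}<2$. For $k<k_0$, the function $\chi_k$ vanishes at $z$ with all its derivatives. We claim that $\sum_{l\ge k_0-1}|D^j\beta_l[h,\dots,h]|\le C\|h\|^j$. For $j=0$, the sum is at most $3$. For $j=1$, use $\psi'^2\le C\psi$ and Cauchy–Schwarz. For $j\ge2$, use $\sum_l\|h_l\|^j\le\|h\|^j$. The claim bounds the derivatives of $\vartheta(S_k)$ for $k\ge k_0$, and the Leibniz rule gives (2).

(3) Let $k$ be the first index with $t_k<1/4$, so that $\beta_{k-1}=1$. Write $u,t,\rho,\omega$ for the quantities in block $k$. Since $D\rho=\omega(I-\rho\rho^\top)$, (10) shows that block $k$ of $z-\nabla P$ equals $z_k-\mu(u-t\rho)$ for some $\mu\ge\omega$.

Suppose $\|\rho\|\le1/3$. Then $\omega\ge0.94$, $\|z_k\|\le0.36$ and $\|u-t\rho\|\ge0.8$. The block has norm above $0.3$.

Suppose $\|\rho\|>1/3$. The component of $u$ along $z_k$ is $a=t/\|\rho\|<3/4$. The block has radial component $\|z_k\|-\mu\omega^2a$ and tangential norm $\mu(\|u\|^2-a^2)^{1/2}$. If $a\le0$ or $\mu\le1/4$, the radial component exceeds $1/3-3/16>0.1$. Otherwise the tangential norm exceeds $\frac14(0.81-9/16)^{1/2}>0.1$. ∎

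The next lemma limits what can be learned about $u\sim\mathcal N(0,I_D/D)$. A *look* returns $\gamma u+\sigma g$ with a fresh $g\sim\mathcal N(0,I_D/D)$. A *probe* returns the exact value $\langle u,v\rangle$ for an adaptively chosen $v$.

**Lemma 5.** *Fix $1\le n\le\sigma^2/(100\gamma^2)$. Suppose a vector $a$ with $\|a\|\le1$ is computed from at most $n$ looks and $n$ probes. Then $\mathbb P(\langle u,a\rangle>1/8)\to0$ as $D\to\infty$, uniformly over all procedures.*

*Proof.* Reveal all $n$ looks first, and write $u=\bar u+\zeta$, where $\bar u$ is the posterior mean. The vector $\bar u$ is a centered isotropic Gaussian with $\mathbb E\|\bar u\|^2\le n\gamma^2/\sigma^2\le0.01$. Hence $\|\bar u\|\le0.11$ with probability $1-o(1)$.

The residual $\zeta$ is an isotropic Gaussian independent of the looks, with coordinate variance at most $1/D$. Treat $a$ as one more probe and orthonormalize the probes in order. By rotation invariance, the successive coordinates of $\zeta$ along these directions are independent centered Gaussians. Thus $\mathbb E\langle\zeta,a\rangle^2\le(n+1)/D\to0$. ∎

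### 6.2 Three Hard Instances

Let $\bar B=\lambda^{N-2}$ and $\gamma=60\kappa^{-q-1}\epsilon/\bar B$, where $\kappa$ is a small constant fixed below. By the choice of $\epsilon_0$, $\gamma$ is small and $\gamma\le\bar B^{-q-1}$. We use three pairs $(r,\sigma)$, each satisfying $\gamma^{1/(q-1)}\le r\le1$.

| Instance | $r$ | $\sigma$ |
|---|---|---|
| Sampling | $1$ | $1$ |
| Backward | $\gamma^{1/(q-1)}$ | $\sigma_b$ |
| Forward | $(\bar B^{q-1}\gamma)^{1/q}$ | $\bar B\sigma_f$ |

Let $K=\lfloor1/(\gamma r)\rfloor$, and draw the $u_k$ independently from $\mathcal N(0,I_D/D)$. The letter $g$, with or without indices, denotes an independent vector with the same law. We let $D\to\infty$ with everything else fixed. All norm bounds used below then hold with probability $1-o(1)$.

Only $f_1$ has weights, and $f_i(y)=\lambda y$ for $1<i<N$. Put $\bar w=\bar Bw$, $z=\bar w/r$ and $\mathcal R(w)=\gamma r\|z\|^2/2$. The curvature of $\mathcal R$ is $\gamma\bar B^2/r\le\sqrt\gamma\bar B^2\le1$.

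We have $\gamma rK\le1$, $\gamma\sqrt K\le1$ and $\gamma r^{1-q}\le1$. By Lemma 4, the functions $\gamma rP$ and $\gamma rP^\circ$ and their first $q$ derivatives in $\bar w$ are therefore bounded by $C$.

The *frontier* $k(z)$ is the smallest $k\ge1$ such that $t_l\le1/8$ for all $l\ge k$. If $k(z)=K+1$, no perturbation is added. All calls not mentioned below are exact.

**Sampling instance.** Let $x$ be uniform on $\{1,\dots,M\}$, with $M=\lceil\gamma^{-4}\rceil$. Draw a fixed table $(g_{k,j})$. Set $f_1(x,w)=(x/\bar B,w)$ and

$$
f_N(x,\bar w)=-\sum_{j=1}^M\vartheta\big(16(x-j)^2\big)\Big[\gamma P^\circ+\sum_k\chi_k\langle\gamma u_k+g_{k,j},\rho(z_k)\rangle\Big].
$$

The bumps in $x$ have disjoint supports, and $\|g_{k,j}\|\le2$. So the first $q$ derivatives of $f_N$ are bounded by $C$. The averages $M^{-1}\sum_jg_{k,j}$ have norm at most $2\gamma^2$. Hence $\nabla_{\bar w}\ell$ is within $C\gamma^2$ of $\gamma(z-\nabla P)$.

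**Backward instance.** Set $f_1(x,w)=w$ and $f_N(\bar w)=-\gamma rP(z)$. Then $\nabla_{\bar w}\ell=\gamma(z-\nabla P)$. A backward call to $f_N$ has the perturbation

$$
\xi=-v\,\nabla_z\big[\chi_k\langle\sigma_bg,\rho(z_k)\rangle\big],\qquad k=k(z),
$$

whose norm is at most $C\sigma_b|v|\,\|g\|$.

**Forward instance.** Here the first operator sends the next direction to the last operator as a weak signal $Y$. Define blockwise

$$
Y_k(\bar w)=\gamma\,\chi_k(z)\,\omega(z_k)\,u_k,\qquad p_k(\bar w)=\pi_k\bar w_k,\qquad\pi_k=\vartheta(\|\bar w_{\ge k}\|^2),
$$

and set

$$
f_1(x,w)=\big(Y(\bar Bw)/\bar B,\ w\big),\qquad f_N(y,\bar w)=-\gamma rP^\circ(z)-\vartheta(\|y\|^2)\,\langle y,p(\bar w)\rangle.
$$

A forward call to $f_1$ adds $\sigma_fg$ to block $k(z)$ of the first component.

We check smoothness first. By Lemma 4(2), for $1\le j\le q$ the $j$-th derivative of $Y(\bar Bw)/\bar B$ is at most

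$$
C\gamma\bar B^{j-1}r^{-j}\le C\gamma\bar B^{q-1}r^{-q}=C.
$$

The gates $\pi_k$ keep $p$ bounded. Only indices with $\|\bar w_{\ge k}\|^2<2$ contribute to $p$ or its derivatives. Over these indices, $\sum_k\|\bar w_k\|^2<2$ and the derivatives of $\pi_k$ are bounded. The $j$-th derivative of $p_k$ along a unit vector $h$ thus has norm at most $C(\|\bar w_k\|+\|h_k\|)$. Summing squares shows that $p$ and its first $q$ derivatives are bounded by $C$. The same then holds for $f_N$.

We next bound the gradient from below. Since $\|Y\|\le C\gamma\le1$,

$$
\ell=\gamma r\big(\tfrac12\|z\|^2-P+Q\big),\qquad Q=\sum_k\chi_k(1-\pi_k)t_k,\qquad\|\nabla_zQ\|\le C.
$$

If every $k$ satisfies $S_k\ge2$ or $\|\bar w_{\ge k}\|\le1$, then $\nabla Q=0$ and Lemma 4(3) applies. Otherwise some $k$ has $S_k<2$ and $\|z_{\ge k}\|>1/r$. Lemma 4(1) then gives $\|z-\nabla P+\nabla Q\|\ge1/r-C\ge1$, because $r\le\gamma^{1/q^2}$ is small.

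In all three instances we have therefore shown that

$$
t_K\le1/8\quad\Longrightarrow\quad\|\nabla_w\ell\|\ge\bar B\gamma/20. \tag{11}
$$

**Fitting the constants.** The initial gaps and the derivative bounds of $f_1$ and $f_N$ are at most a constant depending only on $q$. Replace $f_1$ by $\kappa f_1$, $f_N$ by $\kappa^{q+1}f_N(\cdot/\kappa)$, and $\mathcal R$ by $\kappa^{q+1}\mathcal R$. Scale the perturbations together with the answers. For small $\kappa$, Assumptions 1–3 hold, and the right side of (11) becomes $3\epsilon$. The scaled and unscaled calls simulate each other, so we analyze the unscaled ones.

### 6.3 Proof of Theorem 3

(a) Let $n=\lfloor\sigma^2/(100\gamma^2)\rfloor$. If $n=0$, the corresponding term of (3) is dominated by the sampling term. So assume $n\ge1$.

*Step 1: one call reveals little.* Consider a call at a point $z$ with

$$
t_l\le1/8\quad\text{for all }l\ge k. \tag{12}
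$$

For $l\ge k$, the function $\beta_l$ vanishes at $z$ with its gradient, and $\vartheta(S_l)=1$ near $z$. Now

$$
P^\circ=\sum_l\beta_{l-1}\big(2+(1-\vartheta(S_l))\,t_l\big).
$$

Hence the values and gradients of $P^\circ$ and of every $\chi_l$ depend only on $u_1,\dots,u_{k-1}$. The same is true of $k(z)\le k$. For $l>k(z)$, the function $\chi_l$ vanishes with its gradient.

If $k(z)<k$, the answer uses only the data of blocks below $k$. If $k(z)=k$, it also needs at most one look or one probe of $u_k$:

- In the sampling instance, $u_k$ enters only through one row $\gamma u_k+g_{k,j}$. A new row is a look, and a repeated row is already known.
- In the backward instance, a backward answer of $f_N$ depends on $u_k$ only through the look $\gamma u_k+\sigma_bg$. A forward answer needs the probe $\langle u_k,\rho(z_k)\rangle$.
- In the forward instance, answers of $f_N$ do not involve $u_k$. A backward call to $f_1$ needs only the probe $\langle u_k,v_k\rangle$, since $Y_k$ is a known scalar function times $u_k$. In a forward call to $f_1$, block $k$ multiplied by $\bar B$ equals $a\gamma u_k+\sigma g$ for a known $a\in[0,1]$. This has the law of $a$ times a look plus independent Gaussian noise.

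Calls that do not involve $z$ reveal nothing.

*Step 2: progress is sequential.* Split the first $Kn$ calls into $K$ consecutive windows of length $n$, counting the output as a final call. Define a simulated run. In window $k$ it always answers by the rules of Step 1, with $\beta_l$ replaced by $0$ for $l\ge k$.

In this run, every query in windows $1,\dots,l$ depends on $u_l$ only through at most $n$ looks and $n$ probes. Apply Lemma 5 with $a=\rho(z_l)$, and take a union bound over the at most $K^2n$ pairs of a query and an index. With probability $1-o(1)$, every query in window $k$ satisfies (12), for all $k$. The simulated and true runs can be coupled to agree until (12) first fails, so the same holds for the true run.

By (11), the probability of stopping before $Kn$ calls with $\|\nabla\ell(\hat w)\|<3\epsilon$ is $o(1)$. Conditioning each perturbation vector $g$ on $\|g\|\le2$ preserves its zero mean and changes the run with probability $o(1)$. For small $\kappa$, it also gives the stated almost sure bounds.

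*Step 3: conclusion.* Suppose an algorithm reaches accuracy $\epsilon$ with fewer than $Kn/4$ expected calls. By Markov's inequality, on every admissible instance it stops before $Kn$ calls with $\|\nabla\ell(\hat w)\|\le2\epsilon$, with probability at least $1/2$. Our random instance is admissible with probability $1-o(1)$, so this contradicts Step 2. Hence

$$
T^*(\epsilon)\ge Kn/4\ge c\,\sigma^2/(\gamma^3r).
$$

The three pairs $(r,\sigma)$ give the three terms of (3).

(b) Let $w$ be scalar and $b'=8\epsilon/(\kappa\bar B^2)\le b$. Keep the middle operators, and consider the two instances

$$
f_1(x,w)=(\pm b',w),\qquad f_N(a,\bar w)=\kappa\sin a\,\sin\bar w,\qquad\mathcal R(w)=\kappa w^2/2.
$$

The forward perturbations $(\mp b',0)$ at $f_1$ make all their answers identical. Since $\bar Bb'\le1$, every $w$ satisfies

$$
\max_\pm|\ell_\pm'(w)|=\kappa\big(|w|+\bar B\sin(\bar Bb')\,|\cos(\bar Bw)|\big)\ge\kappa\min\{1/\bar B,\ \bar B^2b'/4\}\ge2\epsilon.
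$$

So on one of the two instances, the expected squared gradient is at least $2\epsilon^2$. ∎

## 7 Sharp Conditions for Convergence under Perturbations

Theorems 2 and 3 together give the main result.

**Theorem 4.** *Consider the class given by Assumptions 1–3, in unrestricted dimension. Let $\epsilon\le\epsilon_0$, and let $\sigma_f,\sigma_b\ge0$ be arbitrary.*

1. *For memoryless zero-mean perturbations, $T^*(\epsilon)\asymp\mathcal T(\epsilon)$.*
2. *For general perturbations with $b\le\epsilon/(CN^CB^2\log(1/\epsilon))$, we have $\mathcal T(\epsilon)\lesssim T^*(\epsilon)\lesssim\mathcal T(\epsilon)\log^3(1/\epsilon)$.*
3. *If $b\ge C\epsilon/B^2$, then $T^*(\epsilon)=\infty$.*

**Corollary 1.** *In this class, fix $N$ and let $q=3$. The last two rows of Table 1 give necessary and sufficient conditions for attaining the stated rate with $T$ calls. They are exact in order for memoryless zero-mean perturbations, and exact up to logarithms in general.*

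*Proof.* Here $\mathcal T(\epsilon)\asymp\epsilon^{-3}+\sigma_f^2\epsilon^{-10/3}+\sigma_b^2\epsilon^{-7/2}$. Apply Theorem 4 with $\epsilon$ of order $T^{-1/4}$ and $T^{-1/3}$. ∎

**Table 1.** Largest admissible orders of the perturbations.

| Rate for $\mathbb E\Vert\nabla\ell\Vert^2$ | $\sigma_f$ | $\sigma_b$ | Bias $b$ |
|---|---|---|---|
| $T^{-1/2}$, sufficient for SGD [1] (almost sure bounds) | $T^{-1/8}$ | $1$ | $T^{-1/4}$ |
| $T^{-1/2}$, best algorithm | $T^{1/12}$ | $T^{1/16}$ | $T^{-1/4}$ |
| $T^{-2/3}$, the optimal error-free rate | $T^{-1/18}$ | $T^{-1/12}$ | $T^{-1/3}$ |

**Asymmetry between the passes.** In a map with $\nu$ bounded derivatives, a feature of height $\epsilon$ has width at least of order $\epsilon^{1/\nu}$. Wider features need fewer accurate measurements along the optimization path. Forward noise obscures $f_i$, for which $\nu=q$. Backward noise obscures $Df_i$, for which $\nu=q-1$. This difference of one derivative accounts for the two exponents in (3).

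**Depth against accuracy.** Forward noise is amplified on the way up the chain and again on the way back, so it carries the larger power of $B$. For $q=3$ and $\sigma_f=\sigma_b$, the forward and backward terms of (3) are proportional to $B^{14/3}\epsilon^{-10/3}$ and $B^{7/2}\epsilon^{-7/2}$. The forward term is larger when $\epsilon>\lambda^{-7N}$, and the backward term is larger below that accuracy.

## 8 Conclusion and Future Works

We have characterized the dimension-free cost of finding highly accurate stationary points through perturbed passes, for operators of smoothness order $q\ge3$. For memoryless zero-mean perturbations, the characterization is tight in the accuracy, in both noise levels, and in the exponential dependence on depth.

Several cases remain open. Our algorithm needs $q\ge3$, so operators with only Lipschitz Jacobians are not covered. The lower bounds use high dimension and noise whose law depends on the query, and narrow networks or isotropic noise may admit faster rates. We also do not know whether the logarithms for history-dependent perturbations are necessary.
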